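# Budgeted Heterogeneous Treatment Effect Estimation at the Price of a Randomized Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

In budgeted heterogeneous treatment effect (HTE) estimation, covariates and treatments are free, while each outcome must be bought. Existing core-set bounds charge for the budget through a covering radius, and they contain an imbalance term that more data does not reduce. We prove a bound with neither term. For any class of baseline outcome functions and an unknown assignment mechanism, the budget costs only the variance of a randomized trial of the same size. The remaining error is that of an optimally assigned, fully observed experiment on a fraction of the pool. For subgroup effects with an arbitrary symmetric convex baseline class in each subgroup, the minimax risk therefore splits into a trial term and the full-data risk, up to constants and a rescaling of the pool by the overlap. The constant in the trial term is optimal, and the rescaling cannot be avoided. We also obtain the budgeted rate for Hölder functions of every smoothness, without logarithmic factors.

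## 1. Introduction

Personalizing a treatment requires knowing how its effect varies across individuals. Observational records are the usual source of this knowledge, but they are often incomplete. A registry may list who received a drug, while each response can be measured only by an expensive test.

Qin et al. (2021) formalized this problem. A learner sees the covariates and treatments of $m$ units and may query $B$ outcomes. Their main theorem bounds the estimation error by a training loss, a Rademacher complexity, the covering radius of the queried units, and a distance between the treated and control distributions. On a pool that fills a $d$-dimensional cube, the radius is at least of order $B^{-1/d}$, however large the pool and however simple the effect. For a fixed representation, the distance does not decrease at all.

Two obstacles are clearly unavoidable. The learner cannot beat a randomized trial with $B$ subjects, and it cannot beat an analyst who sees all $m$ outcomes. One might expect a third, since removing confounding seems to require enough outcomes to fit the baseline. We show that a larger pool removes this third obstacle. If each unit receives each treatment with probability at least $\eta$, and the effect is constant on subgroups, then

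$$
\text{error}\ \le\ \text{variance of a trial with budget }B\ +\ \text{full-data error on an }\eta\text{-fraction of the pool}.
$$

The difficulty is extrapolation. A good full-data estimator may use large weights of both signs within one treatment group, and such an estimator does not survive subsampling. If treatments could be reassigned to agree with the signs of the weights, the estimator would become a difference of two averages, which is easy to subsample. We prove that an observational pool is at least as useful as the freedom to reassign a random $\eta$-fraction of its units.

We make three contributions.

- We prove a generalization bound for arbitrary baseline classes, with no covering radius of the queried set and no distributional distance (Theorem 4).
- We show that a method with one round of queries attains the resulting split of the minimax risk. The lower bounds hold against all adaptive methods (Theorem 6 and Proposition 7).
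- We determine the budgeted rate for Hölder baselines and effects of any smoothness (Theorem 8).

Section 2 reviews earlier work, and Section 3 states the problem. Sections 4 and 5 give the bound and the method. Section 6 works out examples, and Section 7 concludes.

## 2. Related Work

Qin et al. (2021) combined the representation bound of Shalit et al. (2017) with the core-sets of Sener & Savarese (2018). Later querying rules use uncertainty (Jesson et al., 2021) or treated–control pairs (Wen et al., 2024). The closest successor to their theorem is due to Wen et al. (2025). It is linear in four covering radii and keeps the distributional distance. Gao et al. (2026) prove near-optimal rates for linear effects when the learner can itself randomize treatments.

When all outcomes are observed, much is known about simple effects on top of complex baselines. Gao & Han (2020) use selected close pairs to obtain rates, up to logarithms, for smoothness at most one. Kennedy et al. (2024) exploit a smooth propensity score, and Kim (2026) treats kernel classes. Our main theorem allows any baseline class and does not require its full-data rate to be known.

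Several of our tools are borrowed. Weights that minimize worst-case bias plus variance come from Donoho (1994), Kallus (2020), and Armstrong & Kolesár (2021). Kallus (2018) chooses assignments by a related criterion. Subsampling an average is Maurey's empirical method. The proof of Theorem 2 adapts the one-coordinate-at-a-time comparison that McDiarmid (1980) used for directed and undirected random graphs. Our lower bounds hide the effect by correlating propensity and baseline, following Robins & Ritov (1997). Corrected differences of nearby responses, used in Theorem 8, appear in work on variance estimation (Aronow & Lopatto, 2026).

## 3. Problem Setup

The pool consists of $m$ units with covariates $x_i\in\mathcal X$ and treatments $t_i\in\{0,1\}$. We condition on the covariates unless we say otherwise. Querying unit $i$ reveals its outcome $y_i$, and a repeated query returns the same value. For a target distribution $P$, the loss of an estimate $h$ of the effect $\tau$ is

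$$
\epsilon_{\rm PEHE}(h)=\int (h-\tau)^2\,dP .
$$

We fix a partition of $\mathcal X$ into strata $\mathcal X_1,\dots,\mathcal X_k$, such as subgroups of interest or cells in a representation space. Write $p_j=P(\mathcal X_j)>0$ and $I_j=\{i:x_i\in\mathcal X_j\}$. A query in stratum $j$ with treatment $t$ costs $c_{jt}>0$, and the total cost may not exceed $B$.

**Assumption 1 (Outcomes).** *Given the treatments, the outcomes are independent, lie in $[-1,1]$, and have means $\mu(x_i)+t_i\tau(x_i)$, where $|\mu|,|\tau|\le 1/2$.*

For independent units with bounded outcomes, this follows after rescaling from the usual SUTVA, consistency and ignorability assumptions.

**Assumption 2 (Overlap).** *There are numbers $\eta_i\in[0,1/2]$ such that $\Pr(t_i=t\mid t_1,\dots,t_{i-1})\ge\eta_i$ for both values of $t$.*

The learner knows neither the $\eta_i$ nor the assignment mechanism. Treatments need not be independent.

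**Assumption 3 (Model).** *The restriction of the baseline $\mu$ to $\mathcal X_j$ lies in a known class $\mathcal F_j$ of functions bounded by $1/2$. Any two values of $\tau$ on $\mathcal X_j$ differ by at most $\omega_j$.*

## 4. Theory

We first recall the result to be improved. We then compare observational pools with experiments and derive the new bound.

**Proposition 1 (Qin et al., 2021, Theorem 4, as claimed there).** *Let $h=f(\Phi(\cdot),1)-f(\Phi(\cdot),0)$ with $f\in\mathcal H$. Suppose the queried units cover each treatment group with radius $r$ in the representation $\Phi$. Under Lipschitz conditions on the loss and the outcome density, with probability at least $1-\delta$,*

$$
\epsilon_{\rm PEHE}(h)\le 2\sum_{t}\big(\hat\epsilon_t(f)+2\lambda\mathfrak R_{m_t}(\mathcal H)\big)+4rC_M+2C_\Phi\,{\rm IPM}(p_1^\Phi,p_0^\Phi)+C .
$$

*Here $m_t$ is the size of group $t$, $\hat\epsilon_t$ is the weighted squared loss on its queried units, and $C\le O\big(\sum_t\sqrt{\ln(6/\delta)/m_t}\big)$.*

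**Remark.** With noisy outcomes, this statement also needs a term that depends on the number of queries. Let all covariates coincide, let the outcomes be uniform on $[-1,1]$, and query one unit per group. Let $\mathcal H$ contain only $f(\cdot,t)=t-1/2$. Then $\epsilon_{\rm PEHE}=1$, while $r$ and the IPM are zero. With probability $1/16$, both outcomes are within $1/4$ of their predictions, and the right side is at most $1/4+o(1)$ as $m\to\infty$. Equilbey (2026) makes a related observation about the bound of Sener & Savarese. We do not use Proposition 1 below.

**Definition 1 (Contrast).** A *contrast* on $S\subseteq[m]$ is a vector $w\in\mathbb R^m$, zero outside $S$, with $\sum_iw_i=0$ and $\|w\|_1=2$. Its positive and negative parts $w^+$ and $w^-$ are thus probability vectors. It is *aligned* if $w^+$ is supported on treated units and $w^-$ on control units.

**Definition 2 (Balancing errors).** For $w$ supported on $I_j$, let

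$$
\Delta_j(w)=\sup_{f\in\mathcal F_j}\Big|\sum_iw_if(x_i)\Big|,\qquad \Lambda_j(w)=\sqrt{\Delta_j(w)^2+\|w\|_2^2}.
$$

The *observed error* $\lambda_j$ is the minimum of $\Lambda_j$ over aligned contrasts on $I_j$. The *free error* $\rho_j(S)$ is its minimum over all contrasts on $S\cap I_j$. Both are capped at $1/2$, which is also their value if no such contrast exists.

The free error does not involve the treatments. Lemma 5 below shows that it is the error of the best linear estimator when one may assign the treatments in $S$ and observe every outcome.

**Definition 3 (Volunteers).** The random set $V\subseteq[m]$ contains each unit $i$ with probability $\eta_i$, independently of everything else.

The volunteers appear only in the analysis. In the next theorem, the symbol $*$ marks a unit that is unavailable.

**Theorem 2.** *Let $G:\{0,1,*\}^m\to\mathbb R$ be such that changing a coordinate to $*$ never decreases $G$. Under Assumption 2,*

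$$
\mathbb E\,G(t_1,\dots,t_m)\ \le\ \mathbb E\min\big\{G(a):\ a_i\in\{0,1\}\text{ for }i\in V,\ a_i=*\text{ for }i\notin V\big\}.
$$

*Proof.* Let $M_i=\{0,1\}$ if $i\in V$, and $M_i=\{*\}$ otherwise. Let $\Gamma_i$ be the minimum of $G$ over

$$
\{t_1\}\times\dots\times\{t_i\}\times M_{i+1}\times\dots\times M_m .
$$

The claim is $\mathbb E\Gamma_m\le\mathbb E\Gamma_0$, so it suffices to show $\mathbb E\Gamma_i\le\mathbb E\Gamma_{i-1}$ for each $i$.

Condition on $t_1,\dots,t_{i-1}$ and $M_{i+1},\dots,M_m$. Let $g_0,g_1,g_*$ be the minima obtained by fixing coordinate $i$ at $0,1,*$. Then $g_*\ge\max(g_0,g_1)$, and the conditional mean of $\Gamma_{i-1}$ is

$$
\eta_i\min(g_0,g_1)+(1-\eta_i)g_* .
$$

The variable $\Gamma_i=g_{t_i}$ equals $\min(g_0,g_1)$ with conditional probability at least $\eta_i$, and it never exceeds $g_*$. Its conditional mean is therefore no larger. □

**Remark.** On the right side, the assignment is chosen after all volunteers are known. Rejection sampling would cover only assignments made one unit at a time. Applying the theorem to increasing functions of $G$ gives stochastic domination as well.

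**Definition 4 (Sampled core-set).** Fix positive integers $b_{j0},b_{j1}$, and let $v_j=1/b_{j0}+1/b_{j1}$. If $\lambda_j=1/2$, set $\hat\tau_j=0$. Otherwise, take an aligned contrast $w$ attaining $\lambda_j$. Draw $b_{j1}$ units from $w^+$ and $b_{j0}$ units from $w^-$, independently and with replacement. Let $\hat\tau_j$ be the first sample's mean outcome minus the second's. The estimate $h$ equals $\hat\tau_j$ on $\mathcal X_j$.

**Lemma 3.** *Condition on the treatments, and suppose $\lambda_j<1/2$. Then*

$$
\hat\tau_j=\sum_iw_i^+\tau(x_i)+\sum_iw_i\mu(x_i)+Z_j,
$$

*where $Z_j$ has mean zero and $\mathbb Ee^{uZ_j}\le e^{u^2(\|w\|_2^2+v_j)/2}$ for all real $u$. The $Z_j$ of different strata are independent.*

*Proof.* Given all outcomes, $\hat\tau_j$ has mean $\sum_iw_iy_i$. By alignment, the expectation of this sum is given by the first two terms of the display. Apply Hoeffding's lemma to the draws given the outcomes, and then to the outcomes. This gives the factors $e^{u^2v_j/2}$ and $e^{u^2\|w\|_2^2/2}$. Different strata use disjoint units and independent draws. □

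**Theorem 4.** *Under Assumptions 1–3, let $h$ be the estimate of Definition 4, and let*

$$
U=\sum_jp_j\big[(\lambda_j+\omega_j)^2+v_j\big].
$$

*Conditionally on any treatment vector, $\mathbb E\,\epsilon_{\rm PEHE}(h)\le U$, and with probability at least $1-\delta$,*

$$
\epsilon_{\rm PEHE}(h)\le 4U+6\ln(1/\delta)\max_jp_j(\lambda_j^2+v_j). \tag{1}
$$

*Averaging over the treatments gives*

$$
\mathbb E\,U\ \le\ \sum_jp_j\Big(\frac1{b_{j0}}+\frac1{b_{j1}}\Big)+\sum_jp_j\,\mathbb E\big(\rho_j(V)+\omega_j\big)^2 . \tag{2}
$$

*Proof.* If $\lambda_j=1/2$, then $|h-\tau|\le\lambda_j$ on $\mathcal X_j$, and we set $Z_j=0$. Otherwise, Lemma 3 writes $h(x)-\tau(x)$ as $Z_j$ plus a bias of size at most $\Delta_j(w)+\omega_j$. We have $\mathbb EZ_j^2\le s_j^2:=\|w\|_2^2+v_j$, and

$$
(\Delta_j(w)+\omega_j)^2+\|w\|_2^2\le(\lambda_j+\omega_j)^2 .
$$

This proves the bound in expectation.

For independent sub-Gaussian variables with variance proxies $s_j^2$, the quadratic-form inequality of Hsu et al. (2012) implies that, with probability at least $1-\delta$,

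$$
\sum_jp_jZ_j^2\le2\sum_jp_js_j^2+3\ln(1/\delta)\max_jp_js_j^2 .
$$

Together with $(a+b)^2\le2a^2+2b^2$, this gives (1).

For (2), let $G(a)$ be the value of $(\lambda_j+\omega_j)^2$ when the treatments are $a$ and units marked $*$ may not be used. Marking a unit $*$ cannot decrease $G$. Every contrast is aligned with the assignment $a_i=\mathbf 1\{w_i>0\}$. Hence the minimum of $G$ over assignments of $V$ is $(\rho_j(V)+\omega_j)^2$. Apply Theorem 2 and sum over $j$. □

**Remark.** The budget enters (2) only through the first sum. That sum is the worst-case variance of a stratified randomized trial with $b_{jt}$ subjects per arm. It does not depend on the baseline classes, the dimension or the overlap. Imbalance between the groups only thins the pool in the second sum. Given $p_j$ and $\omega_j$, the bound (1) can be computed before any query is made. It also certifies any other hypothesis $g$, even one trained on the same outcomes, because $\sqrt{\epsilon_{\rm PEHE}(g)}$ differs from $\|g-h\|_{L^2(P)}$ by at most $\sqrt{\epsilon_{\rm PEHE}(h)}$.

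**Lemma 5.** *Let $w$ be any vector supported on $S\cap I_j$.*

*(a) If $\sum_iw_i=0$ and $\sum_iw_ia_i=1$ for some $a\in\{0,1\}^m$, then $\rho_j(S)\le\Lambda_j(w)$.*

*(b) In general, $\tfrac12\rho_j(S)\|w\|_1\le\Delta_j(w)+\|w\|_2+\tfrac32\big|\sum_iw_i\big|$.*

*Proof.* (a) We have $\|w\|_1/2=\sum_iw_i^+\ge1$. Dividing $w$ by this number gives a contrast and does not increase $\Lambda_j$.

(b) By homogeneity, assume $\|w\|_1=2$. If $w^+$ or $w^-$ vanishes, the right side is at least $3$. Otherwise, rescale both parts to have mass one. This gives a contrast $w'$ with $\|w'-w\|_1=|\sum_iw_i|$. The norm $N=\Delta_j+\|\cdot\|_2$ satisfies $\Lambda_j\le N\le\frac32\|\cdot\|_1$. Therefore $\rho_j(S)\le N(w')\le N(w)+\frac32|\sum_iw_i|$. □

The conditions in (a) say that, under assignment $a$, the estimator $\sum_iw_iy_i$ is unbiased when the baseline and effect are constant. For a constant effect and any baseline in $\mathcal F_j$, its worst-case squared bias plus its variance bound is $\Lambda_j(w)^2$. Thus (2) competes, with constant one, against all such estimators and all assignments of the volunteers, however much the estimators extrapolate.

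## 5. The Proposed Method

Although the free error involves a search over assignments, the learner never performs that search. In each stratum it solves

$$
\min_{u_0,u_1}\ \Delta_j(u_1-u_0)^2+\|u_0\|_2^2+\|u_1\|_2^2, \tag{3}
$$

where $u_t$ is a probability vector on the units of $I_j$ with treatment $t$. This problem is convex for every $\mathcal F_j$. Evaluating the objective requires maximizing linear functionals over $\mathcal F_j$.

We divide the budget by Neyman allocation. Let

$$
K=\Big(\sum_{j,t}\sqrt{p_jc_{jt}}\Big)^2,\qquad B_0=\sum_{j,t}c_{jt}.
$$

With unit costs, $K\le4k$ and $B_0=2k$.

> **Algorithm 1 (Balance, then sample).**
> **Input:** the pool, classes $\mathcal F_j$, masses $p_j$, costs $c_{jt}$, and a budget $B>B_0$.
> 1. Set $b_{jt}=\big\lceil(B-B_0)\sqrt{p_j/(Kc_{jt})}\,\big\rceil$.
> 2. Solve (3) in each stratum. If it is infeasible or its value is at least $1/4$, set $\hat\tau_j=0$.
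> 3. Otherwise, query $b_{jt}$ independent draws from $u_t$ for $t=0,1$. Let $\hat\tau_j$ be the treated mean minus the control mean.
>
> **Output:** $h=\sum_j\hat\tau_j\mathbf 1_{\mathcal X_j}$.

The cost is always at most $B$, and $\sum_jp_jv_j\le K/(B-B_0)$.

To assess the algorithm, consider the following model. The effect is constant on each stratum. The baseline is an arbitrary member of $\mathcal F_j$ on each stratum, with no link between strata. Treatments are independent, with unknown probabilities $e_i\in[\eta,1-\eta]$. Let $R(B,S)$ be the minimax expected PEHE when the pool consists of the units in $S$. The infimum is over all methods of cost at most $B$, including randomized, nonlinear and fully adaptive ones. The full-data risk is $R(\infty,S)$.

**Theorem 6.** *Let each $\mathcal F_j$ be convex and symmetric and contain the constant $1/2$. Let $0<\eta\le1/4$ and $B\ge2B_0$, and let $V$ contain each unit independently with probability $\eta$. There is a universal constant $C$ such that, for all covariates $x_1,\dots,x_m$,*

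$$
\max\Big\{\frac K{81B},\ R(\infty,[m])\Big\}\ \le\ R(B,[m])\ \le\ \frac K{B-B_0}+C\,\mathbb E\,R(\infty,V).
$$

*Algorithm 1 attains the upper bound. As $B/B_0\to\infty$, the term $K/(81B)$ can be replaced by $(1-o(1))K/B$.*

*Proof.* By Lemma 5(b) and duality, $\mathcal F_j$ can nearly interpolate every pattern of amplitude $\rho_j(S)/64$ on $S\cap I_j$. This hides an effect of comparable size from every estimator, so $\sum_jp_j\rho_j(S)^2\le C\,R(\infty,S)$. The upper bound then follows from (2). Appendix A gives the full argument and the lower bounds. □

**Remark.** If $B/B_0\to\infty$ and $\mathbb E R(\infty,V)=o(K/B)$, then $R(B,[m])=(1+o(1))K/B$. The observational study then matches the optimally allocated trial, including its constant, even if $B$ is far too small to learn the baseline.

With fair-coin treatments, (2) compares the pool with a random half of itself. The next result shows that no larger fraction works. The factor two is reminiscent of Cover's (1965) capacity of two patterns per dimension for linear classifiers.

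**Proposition 7.** *Let $V_q$ contain each unit independently with probability $q\in(1/2,1]$. There are $\xi\in(0,1)$ and a sequence of one-stratum problems, with unit costs, constant effects, independent fair treatments and classes as in Theorem 6, such that:*

- *$\mathbb E\rho_1(V_q)^2\to0$ along the sequence;*
- *with probability tending to one, the worst-case risk of every method, given the treatments, is at least $(4/\xi^2-\varepsilon_B)/B$.*

*Here $\varepsilon_B$ depends only on $B$ and $\xi$, and tends to zero as $B\to\infty$. For $q=1$, the number $\xi$ may be arbitrarily small.*

*Proof.* We use blocks of units, each carrying one linear constraint on the baseline. Some block consists entirely of volunteers, but in no block do the treatments nearly match the signs of the constraint. See Appendix B. □

If Theorem 4 held with $V_q$, it would give a limiting risk of at most $4/B$ for even $B$. So it fails for every $q>1/2$, and for $q=1$ it fails by an unbounded factor.

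## 6. Examples

We evaluate the bound analytically and report no experiments.

**Lipschitz outcomes.** The conditions of Proposition 1 make both outcome means Lipschitz in $\Phi(x)$. Take $k$ strata of diameter $r$ in the representation space, i.i.d. units from $P$, overlap $\eta$, unit costs and $B\ge4k$. Then $\omega_j=O(r)$, and $\Delta_j(w)=O(r)$ for every contrast. Uniform weights on two halves of $V\cap I_j$ give $\rho_j(V)^2=O\big(r^2+1/(1+|V\cap I_j|)\big)$. Hence

$$
\mathbb E\,\epsilon_{\rm PEHE}(h)=O\Big(r^2+\frac kB+\frac k{\eta m}\Big).
$$

The resolution $r$ is now squared, and the IPM term is absent.

**Arbitrary classes.** Let $n=|V\cap I_j|\ge1$. Let $\hat{\mathfrak R}=\mathbb E\,\Delta_j(\sigma)/n$, where $\sigma$ consists of independent random signs on these $n$ units. Lemma 5(b) gives $\rho_j(V)\le2\hat{\mathfrak R}+5/\sqrt n$. So the pool term involves at most the *square* of a Rademacher complexity. The class may consist of all compositions $f\circ\Phi$ as $\Phi$ ranges over a family of representations.

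**Linear baselines.** Suppose $\mathcal F_j$ lies in a space of dimension $D<n-1$. Consider the vectors on these $n$ units that annihilate this space and the constants and have entries in $[-1,1]$. An extreme point of this set has at least $n-D-1$ entries equal to $\pm1$, and satisfies $\|w\|_2^2\le\|w\|_1$. Normalizing it gives $\rho_j(V)^2\le4/(n-D-1)$. The dimension $D$ may therefore be much larger than the budget.

**Hölder outcomes.** Let the covariates be i.i.d. from a density $P$ on $[0,1]^d$ that is bounded above and away from zero. Let $\mu$ and $\tau$ range over Hölder balls of fixed radii and of orders $\beta>0$ and $\gamma>0$. Take unit costs and independent treatments with unknown probabilities in $[\eta,1-\eta]$, for a fixed $\eta\in(0,1/4]$. Let $R_m(B)$ be the minimax expected PEHE over adaptive methods given the covariates, averaged over the covariates.

**Theorem 8.** *Let $\bar\beta=\min(\beta,1)$. For all $1\le B\le m$, with constants independent of $B$ and $m$,*

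$$
R_m(B)\ \asymp\ B^{-\frac{2\gamma}{2\gamma+d}}+m^{-2\kappa},\qquad \kappa=\frac{1+\beta/\bar\beta}{2+d/\gamma+d/\bar\beta}.
$$

*Proof.* For the upper bound, we fit local polynomials to the estimates of Definition 4 and bound the free error using corrected close pairs. For the lower bound, we interpolate on all but a few units. See Appendix C. □

For example, take $d=20$, $\beta=2$ and $\gamma=10$. The rate is $B^{-1/2}+m^{-1/4}$, so $\sqrt m$ outcomes achieve the same order of error as all $m$. The radius term in Proposition 1, for $\Phi$ the identity, is at least of order $B^{-1/20}$.

## 7. Conclusion

We replaced the covering radius and imbalance terms of the core-set bound by the variance of a randomized trial and a term that depends only on the pool. The key step is that an observational pool is at least as useful as the freedom to assign treatments to an $\eta$-fraction of it.

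The upper bound holds for any baseline classes, while the optimality results have a narrower scope. Theorem 6 concerns baselines with no link between strata. The lower bound in Theorem 8 lets the outcome functions depend on the covariate sample, as in fixed-design regression. Models that share information across strata may allow better methods, and we leave them open.

## Appendix A. Proof of Theorem 6

All our lower bounds use outcomes in $\{-1,1\}$.

**The van Trees inequality.** Let $\theta$ have density $s^{-1}\cos^2(\pi\theta/2s)$ on $[-s,s]$, where $s\le1/2$. Every estimator then has Bayes squared error at least $(\pi^2/s^2+\mathbb E\,\mathcal I(\theta))^{-1}$, where $\mathcal I$ is the Fisher information of the data (Gill & Levit, 1995).

Suppose the outcomes are independent and each mean is either $g_i\theta$ with $|g_i|\le1$, or free of $\theta$, in which case we set $g_i=0$. The scores of successive queries are martingale differences. Hence every adaptive method satisfies

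$$
\mathbb E(\hat\theta-\theta)^2\ge\Big(\frac{\pi^2}{s^2}+\frac1{1-s^2}\,\mathbb E\sum_{i\text{ queried}}g_i^2\Big)^{-1}. \tag{4}
$$

By Jensen's inequality, (4) remains valid if these conditions hold given side information that is independent of $\theta$.

**The trial term.** Take $e_i=1/2$. Let the mean outcome in stratum $j$ and arm $t$ be $\theta_{jt}$. Give these parameters independent priors as above, with $s\le1/4$. The resulting baselines and effects belong to the model.

The likelihood of a query history factors over the $\theta_{jt}$. So the posterior variance of $\theta_{j1}-\theta_{j0}$ is the sum of the two posterior variances. Let $n_{jt}$ be the expected number of queries in stratum $j$ and arm $t$, so that $\sum c_{jt}n_{jt}\le B$. By (4) and the Cauchy–Schwarz inequality,

$$
R(B,[m])\ge\sum_{j,t}\frac{p_j}{\pi^2/s^2+n_{jt}/(1-s^2)}\ge\frac K{\pi^2B_0/s^2+B/(1-s^2)} .
$$

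Taking $s=1/4$ gives $K/(81B)$. Taking $s=(B_0/B)^{1/4}$ gives $(1-o(1))K/B$. The inequality $R(B,[m])\ge R(\infty,[m])$ is immediate.

**The full-data term.** Fix $S$ and $j$, and write $\rho=\rho_j(S)$. Since $1/2\in\mathcal F_j$, we have $|\sum_iw_i|\le2\Delta_j(w)$. Lemma 5(b) then gives, for every $w$ supported on $S\cap I_j$,

$$
\frac\rho8\|w\|_1\le\Delta_j(w)+\|w\|_2 .
$$

The left side is the support function of the cube of radius $\rho/8$. The right side is the support function of the sum of two convex sets: the closure of $\mathcal F_j|_{S\cap I_j}$ and the Euclidean unit ball. The cube therefore lies in that sum. After scaling by $1/8$, every vector $z$ with $\|z\|_\infty\le\rho/64$ is within Euclidean distance $1/4$ of the restriction of some $f\in\mathcal F_j$.

Draw $\tau_j$ uniformly from $\{\pm\rho/96\}$, and draw independent uniform signs $\sigma_i$. Set

$$
e_i=\tfrac12+\tfrac14\sigma_i,\qquad z_i=-\tau_j\big(\tfrac12+\sigma_i\big).
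$$

Then $\|z\|_\infty\le\rho/64$. Take as baseline a function $f\in\mathcal F_j$ within distance $1/4$ of $z$.

First suppose that the baseline values were exactly $z$. The outcome means would be $\tau_j(t_i-\frac12-\sigma_i)$. Since $\mathbb E[\sigma_i\mid t_i]=t_i-\frac12$, averaging over the signs would make the pairs $(t_i,y_i)$ independent and uniform, for either value of $\tau_j$.

For $\pm1$ variables with means $u$ and $u'$, the Kullback–Leibler divergence is at most $(u-u')^2/(1-u'^2)$. Given $\tau_j$ and the signs, the divergence of the actual data from this idealized data is therefore at most $(1/16)/(1-128^{-2})<1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Thus the laws of the stratum's full data under the two values of $\tau_j$ are within distance $1/2$.

Use this prior independently in all strata. For each $x\in\mathcal X_j$, any estimate $h(x)$ misses the sign of $\tau_j$ with probability at least $1/4$. Hence

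$$
R(\infty,S)\ge\frac1{4\cdot96^2}\sum_jp_j\rho_j(S)^2 .
$$

Put $S=V$ and combine this with (2), where $\omega_j=0$ and $\eta_i=\eta$. □

## Appendix B. Proof of Proposition 7

Let $n$ be even and tend to infinity. Take $M=\lceil nq^{-n}\rceil$ blocks of $n$ distinct covariates. In each block, fix signs $\sigma_i$ that sum to zero. Let $\mathcal F_1$ consist of the functions bounded by $1/2$ with $\sum_i\sigma_if(x_i)=0$ on every block. This class is convex and symmetric and contains $1/2$.

With probability at least $1-e^{-n}$, some block lies in $V_q$. The contrast $2\sigma/n$ on that block has $\Lambda_1^2=4/n$. Hence $\mathbb E\rho_1(V_q)^2\to0$.

For a block, let $A=n^{-1}\sum_i\sigma_i(2t_i-1)$. Chernoff's bound gives $\Pr(|A|\ge\xi)\le2e^{-nJ(\xi)}$, where

$$
J(\xi)=\tfrac{1+\xi}2\ln(1+\xi)+\tfrac{1-\xi}2\ln(1-\xi).
$$

The function $J$ increases from $0$ to $\ln2$ on $[0,1]$. Choose $\xi<1$ with $J(\xi)>\ln(1/q)$. For $q=1$, any $\xi>0$ will do. By a union bound, with probability tending to one, every block has $|A|\le\xi$.

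Condition on such treatments. For a constant effect $\theta\in[-1/3,1/3]$, use in each block the baseline

$$
f(x_i)=\tfrac\theta2(A\sigma_i-2t_i).
$$

It satisfies the block constraint and is bounded by $1/2$. The outcome means are $\theta A\sigma_i/2$. For $B\ge81$, inequality (4) with $s=B^{-1/4}$ bounds the risk below by

$$
\Big(\pi^2\sqrt B+\frac{\xi^2B}{4(1-B^{-1/2})}\Big)^{-1}=\frac{4/\xi^2-o(1)}B .
$$

For $B<81$, take $\varepsilon_B=4/\xi^2$. □

## Appendix C. Proof of Theorem 8

Constants in this appendix do not depend on $B$ or $m$. Let $s=m^{-1/d}$. For an accuracy $a\in(0,1]$, divide $[0,1]^d$ into *grid cubes* of side $\ell=1/\lceil a^{-1/\gamma}\rceil$.

### C.1. Upper bound

Let $a^2=B^{-2\gamma/(2\gamma+d)}+m^{-2\kappa}$. We may assume that $a$ is below a small constant, since otherwise $h=0$ suffices. Note that $m\ell^d\ge B\ell^d\gtrsim a^{-2}$.

**Frames.** Fix a degree, and choose interior points of the unit cube at which interpolation by polynomials of at most that degree is uniquely solvable. By continuity, there are small disjoint cubes $Q_1,\dots,Q_L$ around these points with the following property. For any probability measures $\nu_l$ on $Q_l$, the map $g\mapsto(\int g\,d\nu_l)_l$ on such polynomials has a uniformly bounded inverse. We call these cubes a *frame*. We also fix one more cube $Q_0$ in the unit cube, disjoint from them.

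**The estimator.** Place a scaled frame of degree $\lceil\gamma\rceil-1$ in each grid cube. Use the cubes of these frames as strata, and query no other units. Divide the budget equally, so that $v_j\lesssim a^2$, and compute $\hat\tau_j$ as in Definition 4.

Let $\nu_j$ be the distribution of covariates under $w^+$. If $\lambda_j=1/2$, let it be any point mass in the stratum. By Lemma 3, and Theorem 2 applied as in the proof of (2),

$$
\mathbb E\Big(\hat\tau_j-\int\tau\,d\nu_j\Big)^2\le\mathbb E\rho_j(V)^2+v_j .
$$

In each grid cube, output the polynomial whose integrals against the $\nu_j$ are the $\hat\tau_j$. On that cube, $\tau$ is within $O(\ell^\gamma)=O(a)$ of its Taylor polynomial. By the frame property, the expected PEHE is $O(a^2+\max_j\mathbb E\rho_j(V)^2)$. It remains to show that $\mathbb E\rho_j(V)^2\lesssim a^2$.

**The free error.** The density is bounded below, so the volunteers contain a ${\rm Binomial}(m,c)$ number of independent uniform points, for a constant $c>0$. Except with probability $e^{-\Omega(m)}\lesssim a^2$, they therefore contain a Poisson process of intensity $cm/2$. Adding units cannot increase $\rho_j$, so we work with this process.

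Let $\zeta=\min\{1,(as^{-\beta})^{1/\bar\beta}\}$. The stratum contains $\gtrsim m\ell^d$ disjoint cubes of side $s$. Place in each a scaled frame of degree $\lceil\beta\rceil-1$, together with $Q_0$. Call the cube *useful* if the process has a point $z_l$ in each cube of the frame, and two points $x,x'$ in $Q_0$ with $|x-x'|\le\zeta s$.

These events are independent, and each has the same probability $\gtrsim\zeta^d$. The number $N$ of useful cubes is thus binomial, with

$$
\mathbb EN\gtrsim m\ell^d\zeta^d\gtrsim a^{-2}.
$$

For $\zeta=1$, the last inequality was noted above. For $\zeta<1$, it reads $m^{1+\beta/\bar\beta}a^{d/\gamma+d/\bar\beta}\gtrsim a^{-2}$, which holds because $a\ge m^{-\kappa}$.

In a useful cube, let $L_l$ be the Lagrange polynomials for the points $z_l$. Put weight $1$ on $x$, weight $-1$ on $x'$, and weight $L_l(x')-L_l(x)=O(\zeta)$ on $z_l$. These weights annihilate polynomials of degree at most $\lceil\beta\rceil-1$. Subtracting the Taylor polynomial at $x$ shows that their value on any function in the baseline ball is

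$$
O\big((\zeta s)^\beta+\zeta s^\beta\big)=O(s^\beta\zeta^{\bar\beta})=O(a).
$$

Let $w$ be the sum of these weight vectors over the useful cubes. Then $\sum_iw_i=0$, $\|w\|_1\ge2N$, $\Delta_j(w)\lesssim Na$ and $\|w\|_2\lesssim\sqrt N$. Lemma 5(b), with the cap $\rho_j\le1/2$, gives $\rho_j(V)^2\lesssim a^2+1/(1+N)$. A binomial variable satisfies $\mathbb E[1/(1+N)]\le1/\mathbb EN$, which completes the upper bound.

### C.2. Lower bound

Let $\psi_j$ be copies of a fixed nonzero smooth bump with values in $[0,1]$, scaled to be supported inside the grid cubes. Put $\tau=\sum_j\theta_j\psi_j$, where the $\theta_j$ have independent van Trees priors on $[-ca,ca]$. For a small constant $c$, the effect lies in its Hölder ball. Projecting an estimate $h$ on the bumps gives coefficients $\hat\theta_j$ with

$$
\epsilon_{\rm PEHE}(h)\gtrsim\ell^d\sum_j(\hat\theta_j-\theta_j)^2. \tag{5}
$$

**The budget term.** This is the standard argument for active regression (Castro et al., 2005). Take $a=B^{-\gamma/(2\gamma+d)}$, $\mu=0$ and $e_i=1/2$. The average number of queries per grid cube is at most $B\ell^d\le a^{-2}$. By (4), (5) and Jensen's inequality, the risk is $\gtrsim a^2$.

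**The pool term.** Since $B\le m$, the budget term already dominates $m^{-2\kappa}$, up to a constant, unless $m$ is large and $\beta(2+d/\gamma)<d$. Assume both. In particular, $\beta>1$ implies $d\ge3$. Take

$$
a=m^{-\kappa},\qquad \zeta=(as^{-\beta})^{1/\bar\beta}.
$$

Then $\zeta\le1$ and $m\ell^d\zeta^d\le a^{-2}$.

*Step 1: interpolating functions.* For each unit $i$ we construct a function $\phi_i$ that equals one at $x_i$, vanishes at all other pool points, and has $\beta$-Hölder norm $\lesssim s^{-\beta}A_i$ for an explicit $A_i$.

Use the coordinate $u=(x-x_i)/s$. Let $u_1,u_2,\dots$ be the other pool points, in order of increasing length. Ties have probability zero. Let $\chi$ be smooth and supported in the ball of radius $1/3$, with $\chi(0)=1$. Let $n_0=\lceil\beta\rceil+2$.

If $\beta\le1$, set $r_i=\min(1,|u_1|)$, $\phi_i=\chi(u/r_i)$ and $A_i=r_i^{-\beta}$.

If $\beta>1$, set $r_i=\min(1,|u_{n_0}|)$, and let $q\le n_0-1$ be the number of indices $l$ with $|u_l|<r_i$. Consider

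$$
\chi(u/r_i)\prod_{l\le q}\Big(1-\frac{\langle u,u_l\rangle}{|u_l|^2}\Big).
$$

As a function of $u/r_i$ on the unit ball, the $l$-th factor and its derivatives are $O(r_i/|u_l|)$. The Hölder norm in $x$ is therefore $\lesssim s^{-\beta}r_i^{\,q-\beta}/\prod_{l\le q}|u_l|$.

When $q\ge2$, there is a second option. Replace the first two factors by the single factor $1-\langle u,z\rangle/|z|^2$, where $z$ is the point closest to the origin on the line through $u_1$ and $u_2$. This factor vanishes at both points. If $\vartheta$ is the angle between $u_1$ and $u_2$, then

$$
|u_1|\ \ge\ |z|=\frac{|u_1||u_2|\sin\vartheta}{|u_1-u_2|}\ \ge\ \tfrac12|u_1|\sin\vartheta .
$$

The norm is now $\lesssim s^{-\beta}r_i^{\,q-1-\beta}/(|z|\prod_{3\le l\le q}|u_l|)$.

In both options the power of $r_i$ is at most one, because either $r_i=1$ or $q=n_0-1\ge\beta+1$. Let $\phi_i$ be the option with the smaller norm. Since a maximum of two numbers is at least their geometric mean, we may take

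$$
\frac1{A_i}=\begin{cases}1,&q=0,\\ |u_1|,&q=1,\\ |u_1|\,\big(|u_2|\sin\vartheta\big)^{1/2}\,|u_3|\cdots|u_q|,&q\ge2.\end{cases}
$$

*Step 2: bounded overlap.* Each point lies in at most $n_0$ of the supports. Indeed, among the supports that contain it, take the one with the largest $r_i$. All their centers are within $2sr_i/3$ of $x_i$, and that ball contains at most $n_0$ pool points.

*Step 3: few exceptional units.* Call unit $i$ *regular* if $A_i\le\zeta^{-\bar\beta}$, and *exceptional* otherwise. We claim that

$$
\Pr(i\text{ is exceptional}\mid x_i)\lesssim\zeta^d. \tag{6}
$$

The density is bounded above and $ms^d=1$. So, for $q<n_0$, the expected number of ordered $q$-tuples of other units whose coordinates fall in a set is at most a constant times its volume. If $\beta\le1$ or $q=1$, an exceptional unit has $|u_1|<\zeta$, which has probability $O(\zeta^d)$. If $\beta>1$ and $q=0$, the unit is regular.

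For $q\ge2$, we bound the volume of the tuples with $|u_1|\le\dots\le|u_q|\le1$ and $1/A_i<\zeta$. Integrate first over $|u_1|$, and write $W_l=|u_l|^d$. The volume is at most a constant times

$$
\zeta^d\int_0^\pi(\sin\vartheta)^{d/2-2}\,d\vartheta\int_{0\le W_2\le\dots\le W_q\le1}\frac{dW_2\cdots dW_q}{W_2^{1/2}\,W_3\cdots W_q}.
$$

The first integral is finite because $d\ge3$. The second equals $2^{q-1}$. Summing over $q$ proves (6).

*Step 4: hiding the effect.* Draw independent uniform signs $\sigma_i$. Set $e_i=\frac12+\frac14\sigma_i$ for regular units and $e_i=\frac12$ for exceptional units. Let

$$
\mu=-\sum_{i\text{ regular}}\tau(x_i)\big(\tfrac12+\sigma_i\big)\phi_i .
$$

By Step 2, its Hölder norm is $\lesssim ca\,s^{-\beta}\zeta^{-\bar\beta}=c$. So $\mu$ lies in the baseline ball when $c$ is small.

As in Appendix A, averaging over the signs makes the pairs $(t_i,y_i)$ of regular units independent and uniform, whatever the $\theta_j$ are. An exceptional unit in grid cube $j$ has mean outcome $t_i\theta_j\psi_j(x_i)$. Let $N_j$ count these units. Given the covariates, (4) shows that

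$$
\mathbb E(\hat\theta_j-\theta_j)^2\gtrsim\frac1{a^{-2}+N_j},
$$

even if every outcome is observed. By (6), $\mathbb EN_j\lesssim m\ell^d\zeta^d\le a^{-2}$. Jensen's inequality and (5) give $R_m(B)\gtrsim a^2=m^{-2\kappa}$. □
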